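# IDEAL WINDOWS AND ADAPTATION OVER BESOV SPACES OF UNKNOWN GEOMETRY UNDER POINTWISE RISK

Claude

*Autonomous unpublished manuscript*

*Abstract:* Estimation of a multivariate function at a point is studied when its Besov smoothness is measured along smooth vector fields that are themselves unknown. The fields need not commute or have constant rank, so the ideal smoothing window can bend, twist and collapse as the point moves. The minimax rate under $\ell^r$ risk is determined uniformly in the point. One estimator attains this rate, with $n$ replaced by $n/\log n$, for all such geometries and all smoothness indices in an arbitrarily wide range. The logarithm is necessary even when the indices are known, unless the geometry is isotropic at the point. The main tool is an oracle inequality over all smoothly varying windows in any dimension, which removes the commutativity assumption of earlier selection rules. Its proof uses the Noetherian property of nilpotent group rings.

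*Key words and phrases:* Adaptive estimation, Besov spaces, Hörmander vector fields, minimax estimation, nilpotent group, oracle inequality, variable bandwidth matrix, white noise model.

## 1. Introduction

Pointwise estimation over Besov spaces on an interval is well understood. Cai (2003) showed that the minimax $\ell^r$ risk over a ball in $B^\alpha_{p,q}$ has order $n^{-r\nu/(1+2\nu)}$, where $\nu=\alpha-1/p$. Adaptation is free among balls with a common $\nu$. Otherwise it costs the replacement of $n$ by $n/\log n$, as Lepski (1990) and Brown and Low (1996) had found for Hölder classes.

In several dimensions, smoothness also has a geometry. A function may vary slowly along the streamlines of a flow, or along a field of planes tangent to no family of surfaces. The number of smooth directions may change from place to place. Solutions of hypoelliptic equations behave in this way (Hörmander (1967)). A statistician who does not know the smoothness then lacks an infinite-dimensional object, namely the shape of the right window at every point. This paper asks whether a logarithm is still the whole cost of adaptation.

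There is reason for doubt, since adaptation between just two convex classes can cost a power of $n$ (Cai and Low (2005)). The standard selection rules exclude such a loss through special structure. Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997) use ordered windows. Kerkyacharian, Lepski and Picard (2001) use boxes with fixed axes. The general rules of Goldenshluger and Lepski (2008, 2009) and Juditsky, Lepski and Tsybakov (2009) require the smoothing operators to commute, an assumption that Goldenshluger and Lepski describe as crucial. It holds for convolutions, and so covers an unknown rotation. It typically fails once the window depends on the location. For estimation in a *known* irregular geometry see, for example, Cleanthous et al. (2020) and Bertin and Klutchnikoff (2026).

We treat Besov spaces built on arbitrary smooth weighted vector fields satisfying Hörmander's condition. The minimax rate at $t$ has the same form as on an interval, with $\nu=\alpha/Q(t)-1/p$, where $Q(t)$ is the local homogeneous dimension. We also obtain the rate in the transition zones near points where $Q$ jumps. Our main conclusion is that the vector fields, their weights and the indices $(\alpha,p,q)$ can all be unknown at a total cost of one logarithm. The same holds for sums of functions with different unknown geometries.

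These results follow from an oracle inequality that applies to every Hölder continuous function. The oracle may use any smooth field of small windows, which may be curved, eccentric or degenerate, and may fit polynomials of high degree on them. Smoothly varying bandwidth matrices are a special case. The key fact is that any two such fields have a *common kernel*, whose bias is as small as that of the better field and whose variance is no larger than that of the worse, up to constants. For convolutions such a kernel comes from multiplying the two residual operators. We obtain it instead from a common left multiple in the group ring of a nilpotent group.

Several ingredients are borrowed. Selection through estimators indexed by pairs goes back to Cai and Low (2004) and Goldenshluger and Lepski (2008). That maps close to the identity behave like elements of a nilpotent group is a classical idea; see Rothschild and Stein (1976) and Ghys (1993). Our algebraic lemma is an instance of the Artin–Rees method in ring theory (McConnell and Robson (1987, Chapter 4)).

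Section 2 defines the spaces and Section 3 gives the minimax rates. Section 4 treats adaptation. Section 5 contains the oracle inequality and the construction of the estimator. The theorems are proved in Section 6.

## 2. Besov Spaces and Vector Fields

Fix an integer $L\ge2$, as large as desired. A *geometry* $X$ is a list of at most $L$ smooth vector fields on $\mathbb R^d$, bounded together with all their derivatives, each carrying a weight in $[1,L]$. The weight of an iterated Lie bracket is the sum of the weights of its entries. Append to the list all brackets of weight at most $L$. Call the result $X_1,\dots,X_m$, with weights $w_1,\dots,w_m$. The number $m$ is at most some $m(L)$.

For $I=(i_1,\dots,i_l)$ write $|I|=l$, $w_I=w_{i_1}+\dots+w_{i_l}$ and $X_I=X_{i_1}\cdots X_{i_l}$. The empty product is the identity. When $|I|=d$, put $\Delta_I(x)=\det(X_{i_1}(x),\dots,X_{i_d}(x))$. We assume Hörmander's condition in a uniform form: for some $\bar Q\le L$ and $c_0>0$,

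$$\max_{w_I\le\bar Q}|\Delta_I(x)|\ge c_0\quad\text{for all }x. \tag{1}$$

If $L$ is large enough, any system can be made to satisfy (1) by adding the coordinate fields with a large weight. For $0<\delta\le1$ define

$$\Lambda(x,\delta)=\max_{w_I\le\bar Q}|\Delta_I(x)|\,\delta^{w_I},\qquad Q(x)=\min\{w_I:\Delta_I(x)\ne0\}.$$

Up to constants, $\Lambda(x,\delta)$ is the volume of the Carnot–Carathéodory ball of radius $\delta$ at $x$ (Nagel, Stein and Wainger (1985)). For fixed $x$ it has order $\delta^{Q(x)}$.

For $1\le p,q\le\infty$ the Besov norm is

$$\|f\|_{B^\alpha_{p,q}(X)}=\inf\Big\|\Big(2^{j\alpha}\max_{|I|\le L+d}2^{-jw_I}\|X_If_j\|_p\Big)_{j\ge0}\Big\|_{\ell^q}, \tag{2}$$

where the infimum runs over all expansions $f=\sum_{j\ge0}f_j$ in $L^p$ with smooth terms. This is the representation of Nikol'skii (1975), with vector fields in place of partial derivatives. See Street (2023) for Besov spaces associated with vector fields. Let $B^\alpha_{p,q}(X,M)$ be the ball of radius $M$. We call it *admissible* if

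$$\bar Q/p+1/L\le\alpha\le L-1 .$$

Only admissible classes are considered. Their members have continuous versions, which we always use.

**Example 1.** The fields $\partial_1,\dots,\partial_d$ with unit weights give the ordinary Besov space, with $Q=d$. General weights give the anisotropic space of smoothness $(\alpha/w_1,\dots,\alpha/w_d)$.

**Example 2.** On $\mathbb R^3$ take $\cos x_3\,\partial_1+\sin x_3\,\partial_2$ and $\partial_3$, with unit weights. This describes a function of position and orientation that is smoothest along the current orientation. Here $Q=4$. The two fields are tangent to no surface, so no change of variables turns them into coordinate directions.

**Example 3.** On $\mathbb R^2$ take $\partial_1$ and $\sin(x_1-\frac12)\,\partial_2$, with unit weights. On the unit square, $\Lambda(x,\delta)\asymp\delta^2(|x_1-\frac12|+\delta)$. Thus $Q=3$ on the line $x_1=\frac12$ and $Q=2$ in the rest of the square.

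## 3. Minimax Rate for a Known Geometry

We observe

$$dY_n(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in[0,1]^d,$$

where $W$ is a Brownian sheet. The risk is $E_f|\hat f_n(t)-f(t)|^r$, with $1\le r<\infty$ and $t$ in a fixed compact set $T\subset(0,1)^d$.

Put $b(x,\delta)=\delta^\alpha\Lambda(x,\delta)^{-1/p}$. The definitions give

$$(\delta'/\delta)^{\alpha}\,b(x,\delta)\le b(x,\delta')\le(\delta'/\delta)^{1/L}\,b(x,\delta),\qquad\delta'\le\delta. \tag{3}$$

Hence for large $N$ the equation $N\,b(t,\delta)^2\Lambda(t,\delta)=1$ has a unique root $\delta(t,N)$. Define

$$\psi(t,N)=b(t,\delta(t,N))=\{N\Lambda(t,\delta(t,N))\}^{-1/2}. \tag{4}$$

In Theorems 1, 2 and 5, the constants and the meaning of "large $n$" depend only on $d,L,r,M,T,c_0$ and bounds for the fields and their derivatives.

**Theorem 1.** (Lower Bound) *For large $n$ and all $t\in T$,*

$$\inf_{\hat f_n}\ \sup_{f\in B^\alpha_{p,q}(X,M)}E_f|\hat f_n(t)-f(t)|^r\ge c\,\psi(t,n)^r .$$

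**Theorem 2.** (Upper Bound) *For large $n$ and all $t\in T$, some linear estimator satisfies*

$$\sup_{f\in B^\alpha_{p,q}(X,M)}E_f|\hat f_n(t)-f(t)|^r\le C\,\psi(t,n)^r .$$

Solving for $\delta(t,n)$ at a fixed point gives the rate in closed form.

**Corollary 1.** *At a fixed $t$, the minimax risk has order $n^{-r\nu(t)/(1+2\nu(t))}$, where*

$$\nu(t)=\frac{\alpha}{Q(t)}-\frac1p .$$

**Remark.** The theorems also describe how one exponent passes into another. In Example 3 with $p=\infty$,

$$\psi(t,n)\asymp\min\big\{(n|t_1-\tfrac12|)^{-\alpha/(2\alpha+2)},\ n^{-\alpha/(2\alpha+3)}\big\}.$$

## 4. Adaptation

On an interval, knowledge of $\nu$ is enough to attain the minimax rate. In several dimensions this depends on the geometry at $t$. Let $w(t)$ be the least weight of a field $X_j$ with $X_j(t)\neq0$. Then $Q(t)\ge d\,w(t)$. We call $X$ *isotropic at $t$* when equality holds.

### 4.1. When there is no cost

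**Theorem 3.** *Fix $t$ and $\nu>0$. There is a linear estimator such that*

$$\varlimsup_{n\to\infty}n^{\frac{r\nu}{1+2\nu}}\sup_{f\in B^\alpha_{p,q}(X,M)}E_f|\hat f_n(t)-f(t)|^r<\infty$$

*for every class with $\nu(t)=\nu$ whose geometry is isotropic at $t$.*

### 4.2. When a cost is unavoidable

For a rotation $U$ about $t$, let $UX$ be the rotated geometry.

**Theorem 4.** *Fix $t$ and a class $B^\alpha_{p,q}(X,M)$, and let $\nu=\nu(t)$.*

(i) *Let $B_n\to\infty$ and $n/\log B_n\to\infty$. Suppose that the risk of $\hat f_n(t)$ is $O(n^{-r\nu/(1+2\nu)}/B_n)$ at some $f_0$ of norm less than $M$. Then*

$$\varliminf_{n\to\infty}\Big(\frac n{\log B_n}\Big)^{\frac{r\nu}{1+2\nu}}\sup_{f\in B^\alpha_{p,q}(X,M)}E_f|\hat f_n(t)-f(t)|^r>0 .$$

(ii) *If $X$ is not isotropic at $t$, then*

$$\varliminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac{r\nu}{1+2\nu}}\inf_{\hat f_n}\ \sup_U\ \sup_{f\in B^\alpha_{p,q}(UX,M)}E_f|\hat f_n(t)-f(t)|^r>0 .$$

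Part (i) extends Theorem 4 of Cai (2003). With $f_0=0$, it shows that an estimator loses a logarithm on one class whenever it is nearly optimal on another class with larger $\nu(t)$. Part (ii) shows that the same loss occurs when everything but an orientation is known. Lepski and Serdyukova (2014) found a loss of this kind in the single-index model.

### 4.3. Attaining the minimum cost

The main result for Besov spaces is that no further loss occurs when the whole geometry is unknown.

**Theorem 5.** *There is an estimator $\hat f_n$, depending only on $d$, $L$ and $r$, such that for every admissible class, large $n$ and all $t\in T$,*

$$\sup_{f\in B^\alpha_{p,q}(X,M)}E_f|\hat f_n(t)-f(t)|^r\le C\,\psi(t,n/\log n)^r . \tag{5}$$

*More generally, let $f$ be a sum of at most $L$ functions from admissible classes, each with its own geometry, indices and rate $\psi_i$. Then the risk of the same estimator is at most $C\max_i\psi_i(t,n/\log n)^r$.*

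At a fixed point the right side of (5) has order $(\log n/n)^{r\nu(t)/(1+2\nu(t))}$. By Theorem 4 this is the optimal adaptive rate.

**Remark.** Control of high derivatives of the fields cannot be dropped. The following perturbation is of the type used by Juditsky, Lepski and Tsybakov (2009). Put the origin at $t$, let $p=\infty$, and give $\partial_1,\partial_2$ the weights $1,w$. Let $k\ge1$ be an integer with $k+1<w$. Take a smooth $\varphi$ with values in $[0,1]$, compactly supported in the open unit disc, with $\varphi(0)=1$. Set

$$f(x)=c\,\delta^\alpha\varphi(x_1/\delta,\ x_2/\delta^w),\qquad \Xi(x)=\big(x_1,\ x_2+\delta^w\varphi(x/\delta^{w/(k+1)})\big).$$

The fields pulled back by $\Xi$ have $k$ derivatives bounded uniformly in small $\delta$, and $f\circ\Xi$ lies in their Besov ball. The functions $f$ and $f\circ\Xi$ differ by $c\delta^\alpha$ at $t$. They agree outside a set of area $O(\delta^{Q'})$, where $Q'=w+w/(k+1)>Q$. The two-point argument of Section 6 gives a lower bound of order $n^{-r\alpha/(2\alpha+Q')}$, which is a loss of a power of $n$. We do not determine the least number of derivatives needed for (5).

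## 5. A General $\ell^r$ Risk Oracle Inequality

No Besov assumption is made in this section. Fix an integer $K\ge\max(d,2)$, and put $\rho=n^{-1/K}$ and $R=2K^2+1$. Write

$$\|f\|_*=\sup_x|f(x)|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^{1/K}} .$$

Consider an $\mathbb R^d$-valued map $\Gamma(x,a)$, defined for $|x-t|\le\rho^{1/2}$ and $a\in[-\rho,\rho]^K$, with $\Gamma(x,0)=x$. The window at $x$ is the image of $\Gamma(x,\cdot)$. Its size is measured by

$$V_\Gamma(x)=\rho^d\times\text{the largest absolute value of a }d\times d\text{ minor of }\partial_a\Gamma(x,0).$$

We call $\Gamma$ a *window field* at $t$ if it is $C^R$, its partial derivatives of orders $1$ to $R$ are bounded by $2$, and $V_\Gamma(t)\ge1/n$. The error of polynomial approximation on the window at $x$ is

$$e_\Gamma(f,x)=\inf_{\deg P<K}\ \sup_{a\in[-\rho,\rho]^K}|f(\Gamma(x,a))-P(a)| .$$

The bias term is the largest such error near $t$, discounted where the window collapses:

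$$B_\Gamma(f)=\sup_{|x-t|\le\rho^{1/2}}\min\Big\{1,\frac{V_\Gamma(x)}{V_\Gamma(t)}\Big\}\,e_\Gamma(f,x).$$

For example, let $H(x)$ be a bandwidth matrix whose entries and their derivatives up to order $R$ are bounded by $\rho$. Take $\Gamma(x,a)=x+\rho^{-1}H(x)(a_1,\dots,a_d)'$. Then $V_\Gamma=|\det H|$, and the window at $x$ is the parallelepiped $x+H(x)[-1,1]^d$.

**Theorem 6.** (Oracle Inequality) *There is an estimator, depending only on $d$, $K$ and $r$, such that for $n\ge n_0$, all $t\in T$ and all $f$ with $\|f\|_*<\infty$,*

$$\big(E_f|\hat f_n(t)-f(t)|^r\big)^{1/r}\le C\inf_\Gamma\Big\{B_\Gamma(f)+\Big(\frac{\log n}{nV_\Gamma(t)}\Big)^{1/2}\Big\}+\frac{C\|f\|_*}{n}, \tag{6}$$

*where the infimum is over all window fields at $t$. More generally, for every decomposition $f=f^{(1)}+\dots+f^{(K)}$ and all window fields $\Gamma_1,\dots,\Gamma_K$, the left side of (6) is at most*

$$C\sum_{i=1}^K\Big\{B_{\Gamma_i}(f^{(i)})+\Big(\frac{\log n}{nV_{\Gamma_i}(t)}\Big)^{1/2}+\frac{\|f^{(i)}\|_*}{n}\Big\}. \tag{7}$$

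*The constants $C$ and $n_0$ depend only on $d,K,r$ and $T$.*

The estimator searches a finite family $\mathcal W$. This consists of the polynomial maps $\Gamma$ of degree less than $R$ in $(x-t,a)$ such that $\Gamma(x,0)=x$, all coefficients of monomials involving $a$ lie in $n^{-K}\mathbb Z\cap[-2,2]$, and $V_\Gamma(t)\ge1/(2n)$. The family is nonempty and has at most $n^C$ members. The next theorem takes the place of commutativity.

**Theorem 7.** (Common Kernel) *Let each of $\Gamma_1,\dots,\Gamma_{2K}$ be a window field at $t$ or a member of $\mathcal W$. For $n\ge n_0$ there is a function $\kappa$, supported within distance $C\rho$ of $t$, such that*

$$\|\kappa\|_2^2\le\frac{C}{\min_iV_{\Gamma_i}(t)},\qquad\Big|\int\kappa f-f(t)\Big|\le C\min_iB_{\Gamma_i}(f)+\frac{C\|f\|_*}{n}\quad\text{for all }f. \tag{8}$$

*Here $C$ depends only on $d$ and $K$.*

We can now define the estimator. For $\theta=(\Gamma_1,\dots,\Gamma_K)\in\mathcal W^K$ put

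$$V_\theta=\min_iV_{\Gamma_i}(t),\qquad\sigma_\theta=\lambda\Big(\frac{\log n}{nV_\theta}\Big)^{1/2},$$

where $\lambda=\lambda(d,K,r)$ is a large constant. For each unordered pair $\theta,\theta'$, possibly equal, take a common kernel $\kappa$ of their $2K$ entries. Set $\hat f_{\theta\theta'}=\hat f_{\theta'\theta}=\int\kappa\,dY_n$. Minimize

$$G(\theta,y)=\sigma_\theta+\max_{\theta'}\big(|\hat f_{\theta\theta'}-y|-\sigma_{\theta'}\big)_+ \tag{9}$$

over $\theta\in\mathcal W^K$ and $y\in\mathbb R$, and let $\hat f_n(t)$ be the minimizing $y$. For given $\theta$ we use the minimizer halfway between $\max_{\theta'}(\hat f_{\theta\theta'}-\sigma_{\theta'})$ and $\min_{\theta'}(\hat f_{\theta\theta'}+\sigma_{\theta'})$. Ties in $\theta$ are broken in a fixed order.

**Remark.** The construction establishes what is statistically possible. Its constants are not explicit, and $\mathcal W$ is far too large for practical computation.

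## 6. Proofs

Theorems 7 and 6 are proved first, then the upper bounds for Besov classes, and last the lower bounds. The letters $c,C$ and the signs $\lesssim,\asymp$ refer to constants with the dependence allowed in the statement being proved. Throughout, $n$ is large.

### 6.1. Preparatory results

We need three classical facts. Subgroups of a finitely generated nilpotent group are finitely generated. The integral group ring of such a group is left Noetherian (Hall (1954)). A polynomial ring over a left Noetherian ring, twisted by an automorphism, is left Noetherian (McConnell and Robson (1987, Theorem 1.2.9)).

**Lemma 1.** *Let $\mathbb G$ be a finitely generated nilpotent group and $\chi:\mathbb G\to\mathbb Z$ a surjective homomorphism. Let $\mathcal A$ and $\mathcal A_+$ be the spans in $\mathbb Z[\mathbb G]$ of $\{\chi\ge0\}$ and $\{\chi\ge1\}$. For any $D_1,\dots,D_l\in1+\mathcal A_+$ there are $S\in1+\mathcal A_+$ and $A_1,\dots,A_l\in\mathcal A$ with*

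$$S=A_1D_1=\dots=A_lD_l .$$

**Proof.** Choose $z\in\mathbb G$ with $\chi(z)=1$. Then $\mathcal A$ is the polynomial ring in $z$ over $\mathbb Z[\ker\chi]$, twisted by conjugation with $z$. It is therefore left Noetherian. Also $\mathcal A_+=z\mathcal A=\mathcal Az$.

Let $D\in1+\mathcal A_+$ and $P\in\mathcal A$. We claim that $S'P\in\mathcal AD$ for some $S'\in1+\mathcal A_+$. The left module $\mathcal M=\mathcal A/\mathcal AD$ is Noetherian. It satisfies $z\mathcal M=\mathcal M$, because $A-AD\in z\mathcal A$ for every $A\in\mathcal A$. Let $\bar P$ be the class of $P$, and put

$$\mathcal M_k=\{y\in\mathcal M:z^ky\in\mathcal A\bar P\}.$$

These sets increase with $k$, and they are submodules since $z^k\mathcal A=\mathcal Az^k$. So $\mathcal M_k=\mathcal M_{k+1}$ for some $k$. Pick $y$ with $z^{k+1}y=\bar P$. Then $y\in\mathcal M_{k+1}=\mathcal M_k$, so $z^ky=A\bar P$ for some $A\in\mathcal A$. Hence $(1-zA)\bar P=0$, which proves the claim.

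Start from $P=D_1$ and apply the claim successively with $D=D_2,\dots,D_l$, each time replacing $P$ by $S'P$. The final product is the required $S$. ∎

**Lemma 2.** *Consider a bounded number of polynomials, of bounded degree in a bounded number of variables, on a cube centered at $0$. There is a subcube, of relative side length at least $c$, on which each of them satisfies $|P|\ge c|P(0)|$.*

**Proof.** Rescale to side length one, and let $\|P\|$ be the maximum of $|P|$ on the cube. By the Remez inequality of Brudnyi and Ganzburg (1973), the measure of $\{|P|<\eta\|P\|\}$ tends to zero with $\eta$, uniformly over polynomials of bounded degree. So for a fixed small $\eta$ there is a point at which $|P|\ge\eta\|P\|$ for all the given polynomials. Since $|\nabla P|\lesssim\|P\|$, we have $|P|\ge\eta\|P\|/2$ on a subcube of fixed size containing that point. ∎

**Lemma 3.** *For every window field $\Gamma$ there is $\Gamma'\in\mathcal W$ such that $V_{\Gamma'}(t)\ge V_\Gamma(t)/2$ and $B_{\Gamma'}(f)\le2B_\Gamma(f)+C\|f\|_*/n$ for all $f$.*

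**Proof.** Take the Taylor polynomial of $\Gamma$ at $(t,0)$ of degree $R-1$, and round the coefficients of the monomials involving $a$. The result $\Gamma'$ and its first derivatives differ from those of $\Gamma$ by $O(\rho^{(R-1)/2}+n^{-K})=O(n^{-K})$. Thus $|V_{\Gamma'}-V_\Gamma|\lesssim n^{-K}$ and $|e_{\Gamma'}-e_\Gamma|\lesssim\|f\|_*/n$. As $V_\Gamma(t)\ge1/n$, we get $V_{\Gamma'}(t)\ge V_\Gamma(t)/2$ and

$$V_{\Gamma'}(x)/V_{\Gamma'}(t)\le2V_\Gamma(x)/V_\Gamma(t)+C/n .$$

The bound $e_{\Gamma'}\le\|f\|_*$ finishes the proof. ∎

The next statement is the scaling theorem of Nagel, Stein and Wainger (1985), in the uniform version of Street (2011, Theorem 4.1).

**Lemma 4.** *Let $Z_1,\dots,Z_m$ be smooth vector fields that span $\mathbb R^d$ at every point and satisfy $[Z_i,Z_j]=\sum_lc_{ij}^lZ_l$. Suppose the $Z_j$ and $c_{ij}^l$ are bounded with all derivatives. Let $v(x)$ be the largest absolute determinant of $d$ of the vectors $Z_j(x)$. For each $x$ there is a diffeomorphism $\Phi$ from the open unit ball onto an open set, with $\Phi(0)=x$ and $|\det D\Phi|\asymp v(x)$. The pulled-back fields $\Phi^*Z_j$ are bounded with all derivatives, and their largest absolute determinant is everywhere at least $c$. The constants depend only on $d$, $m$ and the assumed upper bounds.*

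We apply this to $Z_j=\delta^{w_j}X_j$. If $w_i+w_j\le L$, then $[Z_i,Z_j]$ is itself on the list. Otherwise, by (1), $[X_i,X_j]$ is a combination of the $X_l$ with coefficients bounded with all derivatives, and $\delta^{w_i+w_j-w_l}\le1$. So the hypotheses hold uniformly in $\delta\le1$. Tuples with $w_I>\bar Q$ contribute $O(\delta^{\bar Q})$ to $v$, so $v(x)\asymp\Lambda(x,\delta)$.

The derivative of $\det(Z_{i_1},\dots,Z_{i_d})$ along $Z_j$ equals $\operatorname{div}Z_j$ times this determinant, plus the $d$ determinants in which one entry is replaced by its bracket with $Z_j$. It is therefore $O(v)$. Writing $\exp$ for the time-one flow, we obtain from Gronwall's inequality

$$\Lambda\Big(\exp\big(\textstyle\sum_js_j\delta^{w_j}X_j\big)x,\ \delta'\Big)\asymp\Lambda(x,\delta')\qquad\text{for }|s_j|\le1,\ \ \delta\le\delta'\le1. \tag{10}$$

For Besov classes we take $K=\max(m(L),\,d,\,2L^2)$.

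**Lemma 5.** *Let $N=n$ or $n/\log n$, and let $\delta=\delta(t,N)$. Then*

$$\Gamma(x,a)=\exp\Big(\rho^{-1}\sum_{j\le m}a_j\delta^{w_j}X_j\Big)x$$

*is a window field with $V_\Gamma(t)\ge\Lambda(t,\delta)$. Every $f\in B^\alpha_{p,q}(X,M)$ satisfies $\|f\|_*\lesssim1$ and $B_\Gamma(f)\lesssim\psi(t,N)$.*

**Proof.** Since $b^2\Lambda\gtrsim\delta^{3L}$, we have $\delta\lesssim N^{-1/(3L)}$, and so $\delta/\rho\to0$. The derivatives of $\Gamma(x,a)-x$ up to order $R$ therefore tend to zero uniformly. Moreover $V_\Gamma=v\ge\Lambda(\cdot,\delta)$, and $n\Lambda(t,\delta)\ge\psi(t,N)^{-2}\to\infty$. Thus $\Gamma$ is a window field.

Choose an expansion $f=\sum f_j$ for which the norm in (2) is at most $2M$, and put $\delta_j=2^{-j}$. Use the chart of Lemma 4 at $x$ and scale $\delta_j$. In this chart each coordinate derivative is a combination of the pulled-back fields, with coefficients bounded with all derivatives. The embedding of $W^{d,p}$ of the unit ball in $L^\infty$, followed by a change of variables, gives

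$$\delta_j^{w_I}|X_If_j(x)|\lesssim\Lambda(x,\delta_j)^{-1/p}\delta_j^\alpha=b(x,\delta_j),\qquad|I|\le L. \tag{11}$$

By (1) and (3), it follows that $|f_j|\lesssim\delta_j^{1/L}$ and $|\nabla f_j|\lesssim\delta_j^{1/L-L}$. Hence $\|f_j\|_*\lesssim\delta_j^{1/L-L/K}$, which is summable.

To bound $e_\Gamma(f,x)$, write $Z=\rho^{-1}\sum_ia_i\delta^{w_i}X_i$. If $\delta_j<\delta$, then (11), (3) and (10) show that $|f_j|\lesssim(\delta_j/\delta)^{1/L}b(x,\delta)$ on the window at $x$. If $\delta_j\ge\delta$, approximate $f_j(\exp(Z)x)$ by $\sum_{l<L}Z^lf_j(x)/l!$, which is a polynomial in $a$ of degree less than $L$. All weights are at least one, so the same three estimates bound the Taylor remainder by

$$C(\delta/\delta_j)^Lb(x,\delta_j)\le C(\delta/\delta_j)^{L-\alpha}b(x,\delta).$$

Summing over $j$ gives $e_\Gamma(f,x)\lesssim b(x,\delta)\asymp b(t,\delta)\{V_\Gamma(t)/V_\Gamma(x)\}^{1/p}$. Since $p\ge1$, we conclude that $B_\Gamma(f)\lesssim b(t,\delta)$. ∎

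### 6.2. Proofs of the theorems

**Proof of Theorem 7.** Each window field supplies a finite difference operator that nearly annihilates $f$ when its bias term is small. We construct one operator that is, up to a negligible error, a left multiple of all of them. It consists of evaluation at $t$ minus a combination of evaluations at other points. Randomizing the steps spreads each of those points over a large volume, and their densities form the kernel.

By Lemma 3 we may assume that all $\Gamma_i$ lie in $\mathcal W$. Write $V_i,e_i,B_i$ for the associated quantities.

*Step 1: words and maps.* Let $\mathbb F$ be the free group on the letters $z_{ij}$, $1\le i\le2K$, $1\le j\le K$. For $\mathbf a=(a_1,\dots,a_{2K})\in(\mathbb R^K)^{2K}$, attach to $z_{ij}$ the map $x\mapsto\Gamma_i(x,ja_i)$. On $|x-t|\le1$ this map differs from the identity by $O(|\mathbf a|)$ in $C^1$, so it can be inverted for small $\mathbf a$.

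For a word $u$, let $\tau_u(x,\mathbf a)$ be the result of applying its letters to $x$ from left to right. For each fixed $u$, this is defined for $|x-t|\le1/2$ and $|\mathbf a|\le c_u$, and its derivatives of each order are bounded uniformly in the $\Gamma_i$. The rule $(uf)(x)=f(\tau_u(x,\mathbf a))$ satisfies $(uu')f=u(u'f)$. We extend it linearly to $\mathbb Z[\mathbb F]$.

Let $\mathbb F_1=\mathbb F$ and $\mathbb F_{k+1}=[\mathbb F,\mathbb F_k]$. Then

$$\tau_u(x,\mathbf a)=x+O(|\mathbf a|^k)\qquad\text{for each fixed }u\in\mathbb F_k. \tag{12}$$

Indeed, the words satisfying this estimate form a subgroup, which is all of $\mathbb F$ when $k=1$. Suppose $\tau=\mathrm{id}+h$ and $\tau'=\mathrm{id}+h'$, with $h=O(|\mathbf a|)$ and $h'=O(|\mathbf a|^k)$. The $x$-derivatives of $h$ and $h'$ obey the same bounds, because the lower Taylor coefficients in $\mathbf a$ vanish identically in $x$. Hence

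$$\tau\circ\tau'-\tau'\circ\tau=(h\circ\tau'-h)-(h'\circ\tau-h')=O(|\mathbf a|^{k+1}),$$

and (12) follows by induction.

Define homomorphisms $\chi_i:\mathbb F\to\mathbb Z$ by $\chi_i(z_{ij})=j$ and $\chi_i(z_{i'j})=0$ for $i'\neq i$. Put $\chi=\sum_i\chi_i$. All the maps are the identity at $\mathbf a=0$, so the chain rule gives

$$\partial_{a_i}\tau_u(t,0)=\chi_i(u)\,\partial_a\Gamma_i(t,0). \tag{13}$$

*Step 2: a common multiple.* Let

$$D_i=1+\sum_{j=1}^K(-1)^j\binom Kjz_{ij},$$

and let $\mathbf a$ range over the cube $\mathcal C=[-\rho/K,\rho/K]^{2K^2}$. A $K$th difference annihilates polynomials of degree less than $K$. Therefore $|D_if(x)|\le2^Ke_i(f,x)$.

Apply Lemma 1 to $\mathbb G=\mathbb F/\mathbb F_{K^2}$, through which $\chi$ factors, and lift the result to $\mathbb Z[\mathbb F]$. We obtain finite sums

$$S=1-\sum_{u\in\mathcal U}s_uu,\qquad A_i=\sum_{u\in\mathcal U_i}s_{iu}u,\qquad\text{with }\chi(u)\ge1\text{ for }u\in\mathcal U.$$

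Each $S-A_iD_i$ is an integer combination of differences $u-u'$ with $u^{-1}u'\in\mathbb F_{K^2}$. These words and coefficients are chosen once and depend only on $K$.

By (12), each such difference satisfies $|\tau_u(t,\mathbf a)-\tau_{u'}(t,\mathbf a)|\lesssim\rho^{K^2}=n^{-K}$. Its value on $f$ at $t$ is therefore $O(\|f\|_*/n)$. Let $P_u(\mathbf a)$ be the Taylor polynomial of $\tau_u(t,\cdot)$ at $0$ of degree $K^2-1$. It is within $O(n^{-K})$ of $\tau_u(t,\mathbf a)$, so substituting it changes both $f$ and $e_i(f,\cdot)$ by $O(\|f\|_*/n)$. Comparing $Sf(t)$ with $A_iD_if(t)$, we find that for every $i$ and every $\mathbf a\in\mathcal C$,

$$\Big|f(t)-\sum_{u\in\mathcal U}s_uf(P_u(\mathbf a))\Big|\lesssim\sum_{u\in\mathcal U_i}e_i(f,P_u(\mathbf a))+\frac{\|f\|_*}{n}. \tag{14}$$

All points in (14) are within $O(\rho)$ of $t$.

*Step 3: choice of the steps.* Let $V=\min_iV_i(t)$. For $u\in\mathcal U$, at least one of the integers $\chi_i(u)$ is nonzero. By (13), some $d\times d$ minor $J_u$ of the derivative of $P_u$ satisfies $|J_u(0)|\ge\rho^{-d}V$. For each $i$, let $\mu_i(x)$ be a minor of $\partial_a\Gamma_i(x,0)$ that is largest in absolute value at $x=t$.

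Apply Lemma 2 to the polynomials $J_u$, $u\in\mathcal U$, together with all $\mu_i\circ P_u$, $u\in\mathcal U_i$. Since $P_u(0)=t$, we get a subcube $\mathcal C'$ of side at least $c\rho$ on which

$$|J_u|\ge c\rho^{-d}V\quad(u\in\mathcal U),\qquad V_i(P_u)\ge cV_i(t)\quad(u\in\mathcal U_i). \tag{15}$$

This subcube does not depend on $f$. By the second inequality, the right side of (14) is $O(B_i(f)+\|f\|_*/n)$ throughout $\mathcal C'$.

*Step 4: the kernel.* Let $\mathbf a$ be uniform on $\mathcal C'$, and let $u\in\mathcal U$. Condition on all coordinates except the $d$ that define $J_u$. Then $P_u$ is a polynomial map on a $d$-dimensional cube, with nonvanishing Jacobian $J_u$. By Bézout's theorem each point has at most $K^{2d}$ preimages in that cube. The change of variables formula and (15) show that $P_u(\mathbf a)$ has a conditional density bounded by $C/V$. Its unconditional density $\kappa_u$ obeys the same bound, so $\|\kappa_u\|_2^2\le C/V$.

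Set $\kappa=\sum_{u\in\mathcal U}s_u\kappa_u$. The first part of (8) follows at once. Averaging (14) over $\mathcal C'$ gives the second. ∎

**Proof of Theorem 6.** It suffices to prove (7), since (6) is the case in which the $\Gamma_i$ coincide and only one summand is nonzero. By Lemma 3 we may assume that $\theta=(\Gamma_1,\dots,\Gamma_K)$ lies in $\mathcal W^K$. Put

$$\beta=\sum_i\big\{B_{\Gamma_i}(f^{(i)})+\|f^{(i)}\|_*/n\big\}.$$

Applying (8) to each summand gives $|E_f\hat f_{\theta\theta'}-f(t)|\le C\beta$ for every $\theta'$. Next let

$$\xi=\max_{\theta',\theta''}\big(|\hat f_{\theta'\theta''}-E_f\hat f_{\theta'\theta''}|-\sigma_{\theta'}-\sigma_{\theta''}\big)_+ .$$

Each $\hat f_{\theta'\theta''}$ is Gaussian. By (8), its standard deviation is at most $C\{n\min(V_{\theta'},V_{\theta''})\}^{-1/2}$, which is bounded. The threshold $\sigma_{\theta'}+\sigma_{\theta''}$ is at least $c\lambda(\log n)^{1/2}$ standard deviations. There are at most $n^C$ pairs, so $E\xi^r\lesssim n^{-r}$ when $\lambda$ is large enough.

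By (9), $G(\theta,f(t))\le2\sigma_\theta+C\beta+\xi$. Let $(\hat\theta,\hat y)$ be the minimizer of $G$. Since $\hat f_{\hat\theta\theta}=\hat f_{\theta\hat\theta}$,

$$\begin{aligned}|\hat y-f(t)|&\le|\hat y-\hat f_{\hat\theta\theta}|+|\hat f_{\theta\hat\theta}-f(t)|\\&\le\{G(\hat\theta,\hat y)-\sigma_{\hat\theta}+\sigma_\theta\}+\{G(\theta,f(t))-\sigma_\theta+\sigma_{\hat\theta}\}\\&\le2G(\theta,f(t)).\end{aligned}$$

Taking $r$th moments and noting that $1/n\lesssim\sigma_\theta$ proves (7). ∎

**Proofs of Theorems 2 and 5.** Note that $\psi(t,N)\gtrsim N^{-1/2}$, so terms of order $1/n$ are negligible. For Theorem 2, apply Theorem 7 to $2K$ copies of the window field of Lemma 5 with $N=n$. The estimator $\int\kappa\,dY_n$ is Gaussian. Its bias is $O(\psi(t,n))$, and by (4) its variance is $O(\psi(t,n)^2)$.

For Theorem 5, use the estimator (9). Give each summand its window field from Lemma 5 with $N=n/\log n$. Complete the list with zero summands and repeated window fields. By Lemma 5 and (4), every term of (7) is $O(\max_i\psi_i(t,N))$. ∎

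**Proof of Theorem 3.** Put $w=w(t)$ and $s=d\nu$, so that $ws=\alpha-Q(t)/p$ and $s\le L-1$. By isotropy, $d$ fields of weight $w$ form a basis at $t$, and hence in a neighborhood of $t$. In this neighborhood $\Lambda(x,\delta)\gtrsim\delta^{Q(t)}$, and (11) shows that the partial derivatives of $f_j$ of order $l\le L$ are $O(\delta_j^{w(s-l)})$.

Use a bounded, compactly supported convolution kernel that reproduces polynomials of degree less than $L$. With bandwidth $h$, its bias is at most

$$C\sum_j\delta_j^{ws}\min\{1,(h/\delta_j^w)^L\}\lesssim h^s,$$

and its variance is $O(1/(nh^d))$. The choice $h=n^{-1/(2s+d)}$ depends on the class only through $\nu$ and gives the stated rate. ∎

**Proofs of Theorems 1 and 4.** We use the Cauchy–Schwarz step behind the constrained risk inequalities of Brown and Low (1996) and Cai (2003). Let $P_0$ be the law under $f_0$. Let $P_1$ be the law under one alternative, or a mixture of alternatives, with $f(t)=f_0(t)+\varepsilon$. Put $\mathcal I=E_0(dP_1/dP_0)^2$ and $A=\{|\hat f_n(t)-f_0(t)|\ge\varepsilon/2\}$. Then

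$$P_1(A)^2\le\mathcal I\,P_0(A). \tag{16}$$

The risk is at least $(\varepsilon/2)^rP_0(A)$ under $P_0$ and at least $(\varepsilon/2)^r(1-P_1(A))$ under $P_1$. If $\mathcal I$ is bounded, one of these is at least $c\varepsilon^r$.

Given $N$, let $\delta=\delta(t,N)$, and let $\Phi$ be the chart of Lemma 4 at $t$ and scale $\delta$. Fix a smooth $\varphi$ with $0\le\varphi\le\varphi(0)=1$, compactly supported in the unit ball. Put $g=\varphi\circ\Phi^{-1}$, extended by zero. By Lemma 4,

$$\|g\|_2^2\asymp\Lambda(t,\delta),\qquad\delta^{w_I}\|X_Ig\|_p\lesssim\Lambda(t,\delta)^{1/p}\quad(|I|\le L+d).$$

An expansion with a single term, at a level with $2^{-j}\asymp\delta$, shows that $g$ has Besov norm $O(1/\psi(t,N))$. Let $\varepsilon=\eta\,\psi(t,N)$, with $\eta$ a small constant. Then $f_0+\varepsilon g$ lies in the class, and by (4),

$$n\|\varepsilon g\|_2^2\le C\eta^2\,n/N. \tag{17}$$

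For this single alternative, $\mathcal I\le\exp(n\|\varepsilon g\|_2^2)$. Taking $f_0=0$ and $N=n$ proves Theorem 1.

For Theorem 4(i), take $N=n/\log B_n$, and choose $\eta$ so small that $\mathcal I\le B_n^{1/2}$. Markov's inequality and $\psi(t,n)\le\psi(t,N)$ give $P_0(A)\lesssim1/B_n$. By (16), $P_1(A)\to0$, which proves the assertion.

For Theorem 4(ii), take $f_0=0$ and $N=n/\log n$. Let $g_U=g\circ U^{-1}$, and let $P_1$ be the mixture of the laws under $\varepsilon g_U$ for a uniformly distributed rotation $U$. Write $w=w(t)$, $Q=Q(t)$ and $\zeta=\delta^{(Q-dw)/2}$. By hypothesis, $\zeta\le n^{-c}$. We claim that if $\varphi$ has small enough support, then for independent $U,U'$,

$$E\langle g_U,g_{U'}\rangle\lesssim\zeta^{1/(2d)}\|g\|_2^2 . \tag{18}$$

Let $h(y)=\delta^{-w}(\Phi(y)-t)$. For nonempty $I$, the operator $\delta^{w_I}X_I$ applied to a coordinate function gives $O(\delta^w+|x-t|)$. Indeed, either $w_I\ge w$, or the leftmost field in $X_I$ vanishes at $t$. By Lemma 4, each derivative of $h$ is therefore $O(1+|h|)$. Since $h(0)=0$, Gronwall's inequality shows that $h$ and its derivatives are bounded.

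Some field of weight $w$ is nonzero at $t$, so $|Dh(0)e|\ge c$ for a unit vector $e$. Hence $\partial_e^2|h|^2\ge c$ on a ball $\mathcal O$ of fixed radius about $0$. Take $\varphi$ supported in $\mathcal O$. For any set of real numbers of measure at most $\mu$, the points of $\mathcal O$ at which $|h|^2$ falls in that set have measure $O(\mu^{1/2})$. To see this on a segment parallel to $e$, discard the interval of length $O(\mu^{1/2})$ on which $|\partial_e|h|^2|<\mu^{1/2}$, and change variables on the two remaining monotone pieces.

Let $\mathcal E=\Phi(\mathcal O)$, which has volume of order $\delta^Q$. Let $\pi(s)$ be the fraction of the sphere of radius $s$ about $t$ that lies in $\mathcal E$. The set $\mathcal S=\{s:\pi(s)>\zeta\}$ is contained in $[0,C\delta^w]$ and satisfies

$$|\mathcal S|^d\lesssim\int_{\mathcal S}s^{d-1}ds\lesssim\delta^Q/\zeta=\delta^{dw}\zeta .$$

So $\{(s/\delta^w)^2:s\in\mathcal S\}$ has measure $O(\zeta^{1/d})$. By the preceding paragraph and Lemma 4, the fraction of $\mathcal E$ on which $|x-t|\in\mathcal S$ is $O(\zeta^{1/(2d)})$. Therefore

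$$E\langle g_U,g_{U'}\rangle\le\int_{\mathcal E}\pi(|x-t|)\,dx\lesssim(\zeta+\zeta^{1/(2d)})\,\delta^Q,$$

which is (18).

Finally, $e^x\le1+(x/y)e^y$ for $0\le x\le y$. With (17) and (18), this gives

$$\mathcal I=E\exp\big(n\varepsilon^2\langle g_U,g_{U'}\rangle\big)\le1+C\zeta^{1/(2d)}n^{C\eta^2}.$$

The right side is bounded when $\eta$ is small, and (16) completes the proof. ∎
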